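# Greedy Reinforcement Learning for Long-Run Average Cost: A High-Probability Mistake Bound for Optimistically Started Relaxed-SMART

Claude

*Autonomous unpublished manuscript*

## Abstract

Relaxed-SMART is a model-free algorithm for semi-Markov decision problems under long-run average cost. Its original convergence theorem asserts near-optimality, assuming bounded iterates, a state recurrent under all policies, two time scales, and trials of every action with positive frequency. We analyze the Robbins-Monro version of the algorithm with none of these assumptions. The problem is finite and weakly communicating, with light-tailed costs and transition times. Actions are always greedy, the step-sizes are harmonic, and the average cost estimate starts at any value below the optimum.

For suitable step-size constants, which depend on the problem and on $\delta$, the following holds with probability at least $1-\delta$. The Q-factors converge, the average cost estimate converges to the exact optimum, and only $O(\log(1/\delta))$ non-optimal actions are taken over the entire infinite horizon. This order in $\delta$ cannot be improved. With restarts, and with no knowledge beyond the lower bound on the optimum, the optimal average cost is attained with probability one. The expected regret after $n$ decisions is then $O(f(n)\log n)$, where $f\to\infty$ as slowly as desired. All constants depend on the problem.

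**Keywords:** Stochastic processes, reinforcement learning, semi-Markov decision problems, logarithmic regret.

## 1 Introduction

Maintenance, inventory and queuing systems are often modeled as Semi-Markov Decision Problems (SMDPs), with cost per unit time as the measure of performance. When the transition probabilities are unavailable, Reinforcement Learning (RL) can be used in place of dynamic programming. A model-free RL algorithm keeps a few numbers for each state-action pair and revises them as transitions are observed.

Gosavi [10] proposed such an algorithm, known as Relaxed-SMART. Theorem 2 of that paper asserts convergence to a near-optimal solution. It assumes that the iterates are bounded, that some state is reached under every policy, that the average cost is learned on a slower time scale, and that every state-action pair is tried with positive frequency. For SMDPs, its argument also needs a starting value close to the unknown optimal cost. Later theory for related algorithms has weakened the conditions on the model but has kept the frequency condition [22, 24]. Under that condition, a fixed fraction of all decisions is spent on bad actions forever.

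This paper makes two contributions. Both concern finite weakly communicating SMDPs with light-tailed costs and times, and both need a known strict lower bound on the optimal cost. Any negative number will do if costs are nonnegative.

The first contribution is a convergence theorem for Gosavi's updating equations, run greedily from that lower bound with harmonic step-sizes. If the step-size constants are suitably large for the problem, then with probability $1-\delta$ the iterates converge, the optimal cost is found exactly, and the total number of mistakes is $O(\log(1/\delta))$. A matching lower bound is given.

The second contribution is a restart schedule that needs no tuning, attains the optimal average cost with probability one, and has nearly logarithmic regret. We know of no published logarithmic or nearly logarithmic regret bound for a model-free algorithm in weakly communicating average cost problems, even with unit transition times.

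Section 2 reviews the literature. Sections 3 and 4 describe the model and the algorithm, and Section 5 develops our tools. Section 6 states and proves the main theorem. Section 7 treats regret and the lower bound, and Section 8 concludes.

## 2 Overview of the Related Literature

Relaxed-SMART descends from SMART [6]. Abounadi, Bertsekas and Borkar [2] analyzed Q-Learning based on relative value iteration by means of ordinary differential equations (ODEs). Wan, Yu and Sutton [22] and Yu, Wan and Sutton [24] proved its convergence with probability one in weakly communicating MDPs and SMDPs. Yu and Heidt [25] have treated multichain MDPs with a known transition graph. These analyses of relative value iteration require every Q-factor to be updated with positive frequency, so they do not cover a learner whose own average cost is optimal.

The cost of learning is the subject of the literature on regret. Logarithmic regret is attained by algorithms that estimate the transition probabilities. See Burnetas and Katehakis [5], Jaksch, Ortner and Auer [12], and Boone [4] for MDPs, and Gao and Zhou [8] for exponential transition times. For model-free algorithms in weakly communicating MDPs, Wei *et al.* [23] obtained regret $\tilde O(n^{2/3})$ and Zhang and Xie [26] obtained $\tilde O(\sqrt n)$. Agrawal and Agrawal [3] obtained $\tilde O(\sqrt n)$ when a state is recurrent under all policies. These model-free bounds are uniform over classes of problems. Ours grows much more slowly on each fixed problem, but is not uniform. Logarithmic regret for Q-Learning is known in episodic and discounted problems [21]. For bandits, a horizon-free bound at a fixed confidence level appears in [1].

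Several ideas used below are old. Optimistic initial values as a substitute for random exploration appear in Korf [13] and Even-Dar and Mansour [7]. Estimates biased toward low average cost appear in Kumar and Becker [14]. Comparison arguments for asynchronous monotone iterations go back to Tsitsiklis [20], and our noise estimate uses Lindley's queuing recursion [16]. The lower bound is a change-of-measure argument in the manner of Lai and Robbins [15].

## 3 Underlying Framework of Semi-Markov Decision Theory

### 3.1 SMDPs

Let $S$ be a finite set of states and $X$ a finite set of state-action pairs $x=(i,u)$. A trial of $x$ produces a next state $j$, a cost $g$ and a transition time $t\ge0$. Given the past, their joint distribution depends only on $x$. We write $p(x,j)$ for the transition probability, $r(x)$ for the mean cost and $y(x)$ for the mean time. An MDP is the case $t=1$.

**Assumption 1.** The SMDP is *weakly communicating*. That is, there is a set $S_c$, closed under all actions, whose states can be reached from one another under some policy, and all other states are transient under every policy.

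**Assumption 2.** For every pair, $y(x)>0$ and $E\exp(\lambda(|g|+t))<\infty$ for some $\lambda>0$.

The recurrent-state assumption of [10] implies Assumption 1: take for $S_c$ the states reachable from the recurrent state. Assumption 2 admits, for example, gamma distributions.

We write $\|\cdot\|$ for the sup-norm and $sp(q)=\max q-\min q$. For a vector $q$ indexed by pairs, we put $\underline q(i)=\min_u q(i,u)$.

### 3.2 Efficient Pairs and Mistakes

The optimal average cost $\rho^*$ is the same from every state. It is the value of the standard linear program (see Puterman [17])

$$\min\sum_x\mu(x)r(x)\quad\text{subject to}\quad\mu\ge0,\quad\sum_x\mu(x)y(x)=1,\quad\sum_u\mu(j,u)=\sum_x\mu(x)p(x,j)\ \ \forall j.$$

Call $x$ *efficient* if $\mu(x)>0$ for some optimal $\mu$. A *mistake* is a trial of a pair that is not efficient. This is a demanding definition, since even an optimal action counts as a mistake if it is only of transient use.

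The Goldman-Tucker theorem [9] states that a linear program with a finite optimum has primal and dual optimal solutions such that, for each primal variable, exactly one of that variable and its dual slack is positive. Hence there are an optimal $\mu^*$ and a function $h$ on $S$ such that

$$c(x):=r(x)-\rho^*y(x)+\sum_jp(x,j)h(j)-h(i)\ge0,\qquad x=(i,u),\tag{1}$$

with $c(x)=0$ if and only if $\mu^*(x)>0$. By complementary slackness, these are exactly the efficient pairs. Let $c_{\min}$ be the least positive value of $c$, or 1 if there is none.

A nonempty set $Y$ of pairs is *closed* if every possible successor state of a pair in $Y$ has a pair in $Y$. The randomized policy defined by $\mu^*$ has an invariant measure that is positive on all its states. The efficient pairs therefore split into closed *classes* with disjoint sets of states. The states of a class can be reached from one another through its pairs.

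Let $x_k=(i_k,u_k)$, $g_k$ and $t_k$ be the pair, cost and time at epoch $k$. Let $\mathcal F_k$ be the history up to the choice of $x_k$. Put

$$\hat g_k=g_k-\rho^*t_k+h(i_{k+1})-h(i_k),\qquad\text{so that}\quad E[\hat g_k\mid\mathcal F_k]=c(x_k).$$

If $B_n$ is the number of mistakes before epoch $n$, the expected *regret* satisfies

$$\mathrm{Reg}(n):=E\sum_{k<n}(g_k-\rho^*t_k)\le(\max c)\,E B_n+sp(h).\tag{2}$$

The same telescoping shows that a policy using only efficient pairs has average cost $\rho^*$.

## 4 The Algorithm

We use the Robbins-Monro [18] version of Relaxed-SMART, given by equations (17), (19) and (20) of [10]. Start with a vector $Q^0$ and scalars $C^0$ and $T^0>0$, and let $\rho^k=C^k/T^k$.

The *greedy policy* $\pi^k$ chooses in state $i$ the first minimizer of $Q^k(i,\cdot)$, in a fixed ordering of the actions. At epoch $k$, take $u_k=\pi^k(i_k)$ and set

$$Q^{k+1}(x_k)=Q^k(x_k)+\alpha_k\big[g_k-\rho^kt_k+\underline Q^k(i_{k+1})-Q^k(x_k)\big],\tag{3}$$

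$$C^{k+1}=(1-\beta_k)C^k+\beta_kg_k,\qquad T^{k+1}=(1-\beta_k)T^k+\beta_kt_k.\tag{4}$$

The other Q-factors are unchanged. With $\nu_k(x)$ the number of trials of $x$ before epoch $k$, the step-sizes are

$$\alpha_k=\frac{a}{m+\nu_k(x_k)},\qquad\beta_k=\frac b{m+k},\tag{5}$$

where $a\ge1$, $0<b\le1$, and $m\ge2a$ is an integer. There are no exploratory actions of the usual kind [19] and no bonus terms. The algorithm stores $2|X|+O(1)$ numbers.

## 5 Stochastic Approximation without the ODE Framework

Under greedy selection some pairs are tried only finitely often, so the usual ODE theorems do not apply. This section provides substitutes. Throughout, $L$ and $\kappa$ are positive constants that may change from line to line. They depend only on the SMDP, on $b$ and on the initial values. **They never depend on $a$, on $m$, or on the integer $K$ introduced in Section 6.**

### 5.1 Accumulation of Noise

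Call a sequence $(\xi_k)$ *$\epsilon$-small* if, for all $x$ and $n$,

$$\Big|\sum_{k<n:\,x_k=x}\xi_k\Big|\le\epsilon\,m^{1/4}(m+\nu_n(x))^{3/4}.$$

**Lemma 1.** *Let $\xi_k$ be $\mathcal F_{k+1}$-measurable, with $E[\exp(\lambda\xi_k)\mid\mathcal F_k]\le\exp(G\lambda^2)$ for $|\lambda|\le1/G$. For $0<\epsilon\le1$, the probability that $(\xi_k)$ is not $\epsilon$-small is at most $2|X|\sum_{l\ge0}\exp(-\epsilon^2m2^{l/2}/(8G))$.*

The proof is in Appendix A.1. The next lemma holds on each sample path, whatever the order of the trials.

**Lemma 2.** *Let $Y\subseteq X$, let $(\xi_k)$ be $\epsilon$-small, and let $f_k\ge0$. Suppose that for $n\le k<n'$ the vector $\Delta_k\in\mathbb R^Y$ changes only in coordinate $x_k$, and that when $x_k\in Y$,*

$$\Delta_{k+1}(x_k)\le(1-\alpha_k)\Delta_k(x_k)+\alpha_k(\max\Delta_k+\xi_k+f_k).$$

*Then*

$$\max\Delta_{n'}\le\max\Delta_n+\sum_{k=n}^{n'-1}\alpha_kf_k+La^2\epsilon\sum_x\Big(\frac m{m+\nu_n(x)}\Big)^{1/4},$$

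*where the last sum is over the pairs tried in $[n,n')$.*

**Proof:** Set $Z_n=0\in\mathbb R^Y$ and $M_n=\max\Delta_n$. When $x_k\in Y$, put

$$\omega_k=(1-\alpha_k)Z_k(x_k)-\alpha_k\xi_k,\qquad Z_{k+1}(x_k)=\omega_k^+,\qquad M_{k+1}=M_k+\omega_k^-+\alpha_kf_k,$$

and make no other changes. Induction gives $\Delta_k(x)\le M_k-Z_k(x)$ for all $x\in Y$. It remains to bound $\sum\omega_k^-$.

Fix $x$ and index its trials by $\nu$, so that the step-size is $\alpha(\nu)=a/(m+\nu)$. After trial $\nu$, $Z(x)$ is either 0 or of the form $-\sum_{l=\nu'}^{\nu}\gamma_l\xi_{(l)}$, where $\xi_{(l)}$ is the noise at trial $l$ and

$$\gamma_l=\alpha(l)\prod_{l<l'\le\nu}(1-\alpha(l')).\tag{6}$$

These weights are nondecreasing in $l$, because $\gamma_l/\gamma_{l-1}=(m+l-1)/(m+l-a)\ge1$. Summation by parts gives $Z(x)\le La\epsilon(m/(m+\nu))^{1/4}$.

At each trial of $x$,

$$\omega_k^-=Z_{k+1}(x)-Z_k(x)+\alpha_kZ_k(x)+\alpha_k\xi_k.$$

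Sum over these trials, using the bound on $Z$ for the first three terms and summation by parts for the last. The total is at most $La^2\epsilon(m/(m+\nu_n(x)))^{1/4}$. *Q.E.D.*

### 5.2 Subsolutions

In this subsection $S=S_c$. For $\theta\ge0$, define

$$(H_\theta q)(x)=c(x)+\theta y(x)+\sum_jp(x,j)\underline q(j).$$

This mapping is monotone and commutes with the addition of constants, so it is non-expansive. A *subsolution* is a vector $W$ with $W\le H_\theta W$. By (1), constant vectors are subsolutions. The *excess* of $q$ is

$$e(q,\theta)=\min\{e\ge0:\ W\le q\le W+e\text{ for some subsolution }W\}.$$

It is twice the distance from $q$ to the set of subsolutions.

**Lemma 3.** *For $\theta,\theta'\ge0$:*

*(a) $|e(q,\theta)-e(q',\theta')|\le2\|q-q'\|+L|\theta-\theta'|$.*

*(b) $e(q,\theta)\le sp(q)\le e(q,\theta)+L(1+\theta)$.*

*(c) If $i$ is a state of a class $\Gamma$, then $\max_\Gamma q\le\underline q(i)+e(q,0)$.*

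**Proof:** (a) Hoffman's bound [11] states that the distance from $z$ to a nonempty polyhedron $\{w:Fw\le v\}$ is at most $L_F\|(Fz-v)^+\|$, where $L_F$ depends only on $F$. The subsolutions form the nonempty polyhedron

$$W(x)-\sum_jp(x,j)W(j,\pi(j))\le c(x)+\theta y(x)\quad\text{for all }x\text{ and all deterministic policies }\pi.$$

Only the right-hand side depends on $\theta$. So each subsolution for $\theta$ lies within $L|\theta-\theta'|$ of one for $\theta'$, and (a) follows.

(b) For the first inequality, use the constant subsolution $\min q$. For the second, note that a subsolution satisfies

$$\underline W(i)\le W(x)\le L(1+\theta)+\sum_jp(x,j)\underline W(j)\quad\text{for every }x=(i,u).$$

Iterate this along a policy that reaches a given state $j$ in finite expected time. We get $\underline W(i)\le\underline W(j)+L(1+\theta)$ for all $i$ and $j$. The same display then gives $sp(W)\le L(1+\theta)$.

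(c) If $\theta=0$ and $x=(i,u)\in\Gamma$, then $\underline W(i)\le W(x)\le\sum_jp(x,j)\underline W(j)$. So if a state maximizes $\underline W$ over the states of $\Gamma$, all its successors through $\Gamma$ do too. Hence $\underline W$ and $W$ equal one common constant on $\Gamma$, and (c) follows. *Q.E.D.*

The next lemma takes the place of a contraction property. It says that the excess must fall whenever all the Q-factors rise.

**Lemma 4.** *Fix $\theta\ge0$ and write $H=H_\theta$. Let $q_{k+1}$ be obtained from $q_k$ by replacing $q_k(x_k)$ with $(1-\alpha_k)q_k(x_k)+\alpha_k(Hq_k)(x_k)$, for arbitrary pairs $x_k$ and $\alpha_k\in[0,1]$. Put $e=e(q_0,\theta)$. Then $e(q_k,\theta)$ is nonincreasing in $k$. If $\min q_n\ge\max q_0+e+1$, then*

$$e(q_n,\theta)\le\Big(e-\prod_{k<n}(1-\alpha_k)\Big)^+.$$

**Proof:** A pointwise supremum of subsolutions below $q_k$ is a subsolution. So there is a greatest one, $W_k$, and $e(q_k,\theta)=\max(q_k-W_k)$. Every vector between $W_k$ and $HW_k$ is a subsolution. In particular,

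$$W_k=\min(q_k,HW_k).\tag{7}$$

Apply the $k$th update to $W_k$ and call the result $W'$. It lies between $W_k$ and $HW_k$, and $W'\le q_{k+1}\le W'+e(q_k,\theta)$. Thus $W_{k+1}\ge W_k$, and the excess does not increase.

Let $\sigma_k=e+HW_k-q_k$, which is nonnegative. Since $Hq_k\le HW_k+e$, we have $q_{k+1}\le q_k+\alpha_k\sigma_k$. Hence

$$\sigma_{k+1}\ge(1-\alpha_k)\sigma_k+(HW_{k+1}-HW_k).$$

The last term is nonnegative. With $P=\prod_{k<n}(1-\alpha_k)$, it follows that $\sigma_n\ge P(HW_n-HW_0)$. The hypothesis gives $W_n\ge q_n-e\ge W_0+1$, so $\sigma_n\ge P$. By (7), $q_n-W_n=(e-\sigma_n)^+\le(e-P)^+$. *Q.E.D.*

## 6 Convergence Analysis of the Algorithm

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix $b\in(0,1]$ and initial values $Q^0$, $C^0$, $T^0>0$ with $\rho^0<\rho^*$. There are constants $a_0\ge1$ and $L_0,\kappa_0>0$, depending only on these data and the SMDP, with the following property. For every $a\ge a_0$, every integer $m\ge2a$ and every initial state, with probability at least $1-L_0\exp(-\kappa_0m/a^6)$ the algorithm of Section 4 satisfies all of the following.*

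1. *The total number of mistakes over all epochs is at most $L_0m$.*
2. *For all $k$, $\ |\rho^k-\rho^*|\le L_0\,(m/(m+k))^{b/4}$.*
3. *For all large $k$, the policy $\pi^k$ has average cost $\rho^*$ from every state that is visited infinitely often. If the SMDP is unichain, this holds from every state.*
4. *$Q^k$ converges to a finite vector $Q^\infty$, and every pair $x$ tried infinitely often satisfies the Bellman equation*
$$Q^\infty(x)=r(x)-\rho^*y(x)+\sum_jp(x,j)\underline Q^\infty(j).$$

*In particular, for fixed $a\ge a_0$ and $\delta\le1/2$, a choice $m=O(\log(1/\delta))$ gives $O(\log(1/\delta))$ mistakes with probability at least $1-\delta$.*

### 6.1 Proof

While $\rho^k<\rho^*$, the Q-factors drift upward, and this drift makes the greedy rule try other actions. Each mistake uses up part of the difference $\rho^*-\rho^k$. The main task is to show that a noise-free version of this difference is never exhausted.

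We take $a$ large throughout. We may assume $m\ge a^6$, since otherwise the probability bound is trivial for $L_0\ge\exp(\kappa_0)$.

#### 6.1.1 Removal of the Transient States

Let $\zeta$ be the epoch of entry into $S_c$. It has a geometric tail, uniformly over policies. Fix a small $\epsilon_0>0$. By a Chernoff bound, outside an event of probability $L\exp(-\kappa m)$ we have $\zeta\le\epsilon_0m$ and $\sum_{k<\zeta}(|g_k|+t_k)\le L'\epsilon_0m$, where $L'$ does not depend on $\epsilon_0$.

Since $\beta_k\le1/m$, the pair $(C^k,T^k)$ then moves by $O(\epsilon_0)$ up to epoch $\zeta$. For small $\epsilon_0$ it stays in a fixed compact set on which $T>0$ and $\rho^*T-C>0$. The Q-factors and counters on $S_c$ are untouched before $\zeta$, and the others are untouched afterwards.

We condition on $\mathcal F_\zeta$ and renumber the epochs from $\zeta$. It now suffices to treat the case $S=S_c$, with

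$$\beta_k=b/(m'+k),\qquad m\le m'\le2m,$$

and with $(C^0,T^0)$ in that compact set. All estimates below are uniform in these choices.

#### 6.1.2 Noise-Free Iterates and Their Span

Put $R^k(i,u)=Q^k(i,u)-h(i)$. This does not alter the greedy actions, and (3) becomes

$$R^{k+1}(x_k)=(1-\alpha_k)R^k(x_k)+\alpha_k\big[\hat g_k+(\rho^*-\rho^k)t_k+\underline R^k(i_{k+1})\big].\tag{8}$$

We define noise-free iterates along the pairs $x_k$ that the algorithm actually tries. Start from $D_0=\rho^*T^0-C^0$, $\bar T_0=T^0$ and $q_0=R^0$, and let

$$D_{k+1}=(1-\beta_k)D_k-\beta_kc(x_k),\qquad\bar T_{k+1}=(1-\beta_k)\bar T_k+\beta_ky(x_k),\qquad\theta_k=D_k/\bar T_k.$$

Let $\tau\le\infty$ be the first $k$ with $D_k\le0$. It is a stopping time. For $k<\tau$, change only coordinate $x_k$ of $q_k$, by

$$q_{k+1}(x_k)=q_k(x_k)+\alpha_kd_k,\qquad d_k=(H_{\theta_k}q_k-q_k)(x_k).$$

With $\Pi_k=\prod_{l<k}(1-\beta_l)$, we have

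$$\frac{D_k}{\Pi_k}=D_0-\sum_{l<k}\frac{\beta_l}{\Pi_{l+1}}c(x_l).\tag{9}$$

The weights $\beta_l/\Pi_{l+1}$ are nonincreasing, since consecutive ones have ratio $(m'+l)/(m'+l+1-b)$. Also $\Pi_k/\Pi_n\le2((m+n)/(m+k))^b$ for $n\le k$. Thus $D_k$ decreases up to $\tau$, and

$$D_k\le2D_n\Big(\frac{m+n}{m+k}\Big)^b,\qquad n\le k<\tau.\tag{10}$$

We have $\kappa\le\bar T_k\le L$ and $\beta_kD_k\le D_k-D_{k+1}$. Hence $|\theta_{k+1}-\theta_k|\le L(D_k-D_{k+1})$ for $k<\tau$. Write $e_k=e(q_k,\theta_k)$. Lemmas 3(a) and 4 give

$$e_k\le e_n+LD_n,\qquad n\le k<\tau.\tag{11}$$

Taking $n=0$ and using Lemma 3(b), we obtain

$$e_k\le L,\qquad sp(q_k)\le L,\qquad|d_k|\le L\qquad(k<\tau).\tag{12}$$

Before $\tau$, $\min q_k$ is nondecreasing, because $c+\theta_ky\ge0$. A class $\Gamma$ is closed and has $c=0$, so

$$\max_\Gamma q_{k+1}\le\max_\Gamma q_k+L\alpha_kD_k.\tag{13}$$

Together with (12), this gives, for $n\le n'<\tau$,

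$$0\le\max q_{n'}-\min q_n\le L\Big(1+\sum_{k=n}^{n'-1}\alpha_kD_k\Big).\tag{14}$$

At a trial of $x$, $d_k$ equals the increment of $q_k(x)$ multiplied by the increasing weight $(m+\nu_k(x))/a$. Summation by parts therefore gives

$$\sum_{n\le k<n':\,x_k=x}d_k\le\frac{m+\nu_{n'}(x)}a\,(\max q_{n'}-\min q_n).\tag{15}$$

#### 6.1.3 Control of the Noise

Let $\chi_k=\underline q_k(i_{k+1})-\sum_jp(x_k,j)\underline q_k(j)$. Let $\Omega$ be the event that the four sequences

$$\hat g_k-c(x_k),\qquad t_k-y(x_k),\qquad\theta_k(t_k-y(x_k)),\qquad\chi_k$$

are all $a^{-3}$-small, the last two being set to zero from $\tau$ on. These are martingale differences with uniformly bounded exponential moments, by Assumption 2 and (12). So Lemma 1 gives $P(\Omega)\ge1-L\exp(-\kappa m/a^6)$. We work on $\Omega$ from now on.

Each of $\rho^*T^k-C^k-D_k$ and $T^k-\bar T_k$ has the form $\sum_{l<k}w_l\xi_l$, with $w_l=\beta_l\Pi_k/\Pi_{l+1}$. In the first case $\xi_l=c(x_l)-\hat g_l+h(i_{l+1})-h(i_l)$, and in the second $\xi_l=t_l-y(x_l)$. The $h$ terms telescope and $a^{-3}m\ge1$, so in both cases

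$$\Big|\sum_{l<n}\xi_l\Big|\le La^{-3}m^{b/4}(m+n)^{1-b/4}.$$

Moreover, $w_l\le L(m+l)^{b-1}(m+k)^{-b}$ and $0\le w_l-w_{l+1}\le w_l/(m+l)$. Summation by parts bounds both differences by $La^{-3}(m/(m+k))^{b/4}$. For large $a$ we then have $T^k\ge\bar T_k/2$, and

$$|\rho^*-\rho^k-\theta_k|\le La^{-3}\Big(\frac m{m+k}\Big)^{b/4},\qquad k<\tau.\tag{16}$$

We also have

$$\sum_k\alpha_kt_k\Big(\frac m{m+k}\Big)^{b/4}\le La.\tag{17}$$

Indeed, the trials of a given pair with $2^lm\le m+\nu<2^{l+1}m$ take total time at most $L2^lm$. Since $k\ge\nu$, they contribute at most $La2^{-lb/4}$.

Apply Lemma 2 to $\pm(R^k-q_k)$, with

$$\xi_k=\pm\big[\hat g_k-c(x_k)+\theta_k(t_k-y(x_k))+\chi_k\big],\qquad f_k=|\rho^*-\rho^k-\theta_k|\,t_k.$$

Its hypothesis holds by (8), because $\underline R^k(j)-\underline q_k(j)$ lies between the minimum and the maximum of $R^k-q_k$. By (16) and (17),

$$\|R^k-q_k\|\le L/a,\qquad k<\tau.\tag{18}$$

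Since $x_k$ is greedy for $R^k$, it follows that $0\le q_k(x_k)-\underline q_k(i_k)\le L/a$. Also $\|q_{k+1}-q_k\|\le La/m\le L/a$. Writing $v_k=\underline q_k(i_k)$, we obtain

$$\big|d_k-\big[c(x_k)+\theta_ky(x_k)+v_{k+1}-v_k-\chi_k\big]\big|\le L/a,\qquad k<\tau.\tag{19}$$

#### 6.1.4 The Early Epochs

**Lemma 5.** *For every integer $K\ge2$ there is $D_*>0$, independent of $a$ and $m$, such that for all sufficiently large $a$,*

$$\tau>Km,\qquad D_{Km}\ge D_*,\qquad e_{Km}\le K^{-b}.$$

**Proof:** Let $n\le n'\le Km$ and $n'<\tau$. By (12), $|v_{n'}-v_n|\le L+LKa\le LKm/a$. Summing (19) gives

$$\Big|\sum_{k=n}^{n'-1}\big[d_k-c(x_k)-\theta_ky(x_k)\big]\Big|\le LKm/a.$$

Summing (15) over $x$, we conclude that

$$\sum_{k=n}^{n'-1}\big[c(x_k)+\theta_ky(x_k)\big]\le\frac{LKm}a\big(1+\max q_{n'}-\min q_n\big).\tag{20}$$

We use this inequality twice.

*The lower bound on $D$.* We have $D_n-D_{n'}\le m^{-1}\sum_{k=n}^{n'-1}(D_k+c(x_k))$. By (20), (14) and $\alpha_k\le a/m$,

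$$D_n-D_{n'}\le L_1K\Big(\frac{n'-n}mD_n+\frac1a\Big)$$

for a constant $L_1$. One step lowers $D$ by at most $L/m\le L/a$. After enlarging $L_1$, the inequality therefore also holds when $n<n'=\tau\le Km$.

Divide $[0,Km]$ into at most $J=\lceil8L_1K^2\rceil$ intervals of length at most $m/(4L_1K)$. Let $D_*$ be $2^{-J}$ times the uniform lower bound on $D_0$, and take $a\ge4L_1K/D_*$. By induction, $D$ loses at most half its value on each interval. This proves the first two claims.

*The upper bound on $e$.* Consider a window $[n,n']\subseteq[0,Km]$ of length $\lceil Nm/a\rceil$, where $N\ge1$. The left side of (20) is at least $\kappa D_*Nm/a$. By (12), we can choose $N$, depending on $K$ but not on $a$ or $m$, so that in every such window

$$\min q_{n'}\ge\max q_n+e_n+2.$$

Within a window $\sum\alpha_k\le2N$. Since $\alpha_k\le1/2$, this gives $\prod(1-\alpha_k)\ge\exp(-4N)$. Also $\theta_k$ varies by at most $LN/a$.

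Repeat the updates of the window from $q_n$, with $\theta$ frozen at $\theta_n$. By non-expansiveness, the result lies within $LN^2/a$ of $q_{n'}$, and this is less than 1 for large $a$. Lemma 4 applies to the frozen updates, and Lemma 3(a) then gives

$$e_{n'}\le\big(e_n-\exp(-4N)\big)^++LN^2/a.$$

Take $a$ so large that the last term is at most $\eta_0=\min\{K^{-b},\exp(-4N)/2\}$. Then $e_{n'}\le\max\{\eta_0,\ e_n-\exp(-4N)/2\}$. The number of consecutive windows that fit in $[0,Km]$ and end at $Km$ tends to infinity with $a$. Since $e_n\le L$, we get $e_{Km}\le\eta_0$ for large $a$. *Q.E.D.*

#### 6.1.5 The Remaining Epochs

**Lemma 6.** *There is an integer $K$ such that, for all sufficiently large $a$, $\tau=\infty$ and $B_n\le LK^{1-b}m$ for all $n$.*

**Proof:** Let $n_1=Km$, with $K$ to be chosen, and take $a$ large enough for Lemma 5. Since $D_{n_1}>0$ and the weights in (9) are nonincreasing,

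$$c_{\min}B_{n_1}\le D_0\Pi_{n_1}/\beta_{n_1-1}\le LK^{1-b}m.\tag{21}$$

By (10), $D_{n_1}\le LK^{-b}$. Lemma 5, (11) and Lemma 3(a) now give

$$e(q_k,0)\le LK^{-b},\qquad n_1\le k<\tau.\tag{22}$$

Put $\eta=D_{n_1}\log K$. Then $\eta\le LK^{-b}\log K$, and Lemma 5 gives $\eta\ge1/a$ for large $a$. Fix $n$ with $n_1\le n<\tau$. Using (10) and $k\ge\nu_k(x)$,

$$1+\sum_{k=n_1}^{n-1}\alpha_kD_k\le1+2|X|D_{n_1}\sum_{\nu\ge0}\frac a{m+\nu}\min\Big\{1,\Big(\frac{m+n_1}{m+\nu}\Big)^b\Big\}\le La\eta.\tag{23}$$

Let $\mathcal M$ be the set of epochs in $[n_1,n)$ at which a mistake is made. We estimate $\sum_{k\in\mathcal M}d_k$ in two ways.

For the upper bound, sum (15) over the inefficient pairs only. Their counters add up to $B_n$. By (14) and (23),

$$\sum_{k\in\mathcal M}d_k\le L(m+B_n)\eta.\tag{24}$$

For the lower bound, let $k<k'$ be consecutive elements of $\mathcal M$. If $k'>k+1$, all pairs tried between them lie in one class $\Gamma$, and both $i_{k+1}$ and $i_{k'}$ are states of $\Gamma$. Thus $v_{k'}\le\max_\Gamma q_{k'}$. By (13), Lemma 3(c) and (22),

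$$v_{k'}\le v_{k+1}+LK^{-b}+L\sum_{k<l<k'}\alpha_lD_l.$$

This also holds trivially if $k'=k+1$. Furthermore, $v_{l'}\ge v_l-L$ for $l\le l'<\tau$, by (12) and the monotonicity of $\min q_k$. Telescoping and (23) give

$$\sum_{k\in\mathcal M}(v_{k+1}-v_k)\ge-LK^{-b}|\mathcal M|-La\eta.$$

Smallness is a property of each pair separately, so $|\sum_{k\in\mathcal M}\chi_k|\le La^{-3}(m+B_n)$. Summing (19) over $\mathcal M$, and using $a\le m$ and $a^{-3}\le\eta$, we find

$$\sum_{k\in\mathcal M}d_k\ge\big(c_{\min}-LK^{-b}-L/a\big)|\mathcal M|-L(m+B_n)\eta.\tag{25}$$

For large $K$ and $a$, (24) and (25) yield

$$B_n-B_{n_1}\le L(m+B_n)\eta,\qquad\text{with }L\eta\le1/2.$$

Hence, by (21), $m+B_n\le2(m+B_{n_1})\le LK^{1-b}m$. Substituting this back, and noting that $m\eta\ge1$, we get $B_{n+1}-B_{n_1}\le LK^{1-b}m\eta$. Finally, (9) gives

$$\frac{\Pi_{n_1}}{\Pi_{n+1}}D_{n+1}\ge D_{n_1}-\beta_{n_1-1}(\max c)(B_{n+1}-B_{n_1})\ge D_{n_1}\big(1-LK^{-b}\log K\big).$$

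No constant $L$ here depends on $K$. We may therefore fix $K$ so large that the earlier requirements hold and the right side is positive, and then take $a$ large. Thus $n<\tau$ implies $n+1<\tau$, and so $\tau=\infty$. *Q.E.D.*

Lemma 6 proves statement 1 of the theorem. Statement 2 follows from (10) and (16).

#### 6.1.6 Convergence of the Policy and the Q-Factors

Let $X_\infty$ and $S_\infty$ be the sets of pairs and states that occur infinitely often. With probability one, every possible successor of a pair in $X_\infty$ follows it infinitely often, so $X_\infty$ is closed. The states of $S_\infty$ can be reached from one another through $X_\infty$. By statement 1, $c=0$ on $X_\infty$.

The Q-factors of a state change only when that state is visited. Hence $\pi^k(i)$ is the action taken at the next visit to $i$. For large $k$, then, $(i,\pi^k(i))\in X_\infty$ for every $i\in S_\infty$. Starting from $S_\infty$, the policy $\pi^k$ uses only efficient pairs and has average cost $\rho^*$. In a unichain SMDP this cost does not depend on the starting state. This proves statement 3.

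By (10), $\sum\alpha_kD_k<\infty$. So $R^k$ is bounded, by (14), (18) and the monotonicity of $\min q_k$. By statement 2 and (17), $\sum\alpha_k|\rho^*-\rho^k|t_k<\infty$.

Let $Y\subseteq X_\infty$ be closed. Apply Lemma 2 to (8) on $Y$, with $\xi_k=\hat g_k-c(x_k)$ and $f_k=|\rho^*-\rho^k|t_k$. It gives $\sup_{k\ge n}\max_YR^k\le\max_YR^n+o(1)$ as $n\to\infty$. Hence $\max_YR^k$ converges. For large $k$, the minimum defining $\underline R^k(i)$ is attained in $X_\infty$ for all $i\in S_\infty$. So the same argument applies to $-R^k$ and shows that $\min_{X_\infty}R^k$ converges.

Let $\bar R(x)=\limsup R^k(x)$ and $\bar V(i)=\limsup\underline R^k(i)$. For $x\in X_\infty$, apart from a vanishing initial term, $R^k(x)$ is the average of the bracketed terms in (8) with the weights (6). The outcomes of successive trials of $x$ are independent and identically distributed. The strong law and summation by parts therefore give

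$$\bar V(i)\le\bar R(x)\le\sum_jp(x,j)\bar V(j),\qquad x=(i,u)\in X_\infty.$$

As in Lemma 3(c), $\bar R$ equals a constant $U$ on $X_\infty$. Consequently $\max_YR^k\to U$ for every closed $Y\subseteq X_\infty$.

For large $k$, the pairs that $\pi^k$ can reach from $i_k$ form such a set $Y$. Hence, for each $\ell<U$, the following holds for all large $k$:

$$\text{under }\pi^k,\text{ some state }j\text{ with }\underline R^k(j)\ge\ell\text{ is reachable from }i_k.\tag{26}$$

**Lemma 7.** *Let $a$ exceed a constant depending only on the SMDP and $b$, and fix a real number $\ell$. Consider the event that $R^k$ is bounded, $|\rho^k-\rho^*|=O(k^{-b/4})$, and (26) holds for all large $k$. Almost surely on this event, $\limsup_k\min_{X_\infty}R^k\ge\ell$.*

The proof is in Appendix A.2. Applying the lemma to all rational $\ell$ shows that $\lim\min_{X_\infty}R^k\ge U$. Hence $R^k(x)\to U$ on $X_\infty$, and the remaining coordinates are eventually constant. So $Q^k$ converges, and $Q^\infty(i,u)=\underline Q^\infty(i)=h(i)+U$ for $(i,u)\in X_\infty$. Since $c=0$ there, (1) is the Bellman equation of statement 4. This completes the proof of Theorem 1. *Q.E.D.*

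### 6.2 Some Remarks on the Convergence Behavior

- **Remark 1:** A start above $\rho^*$ cannot be allowed. Take one state, unit times, $Q^0=0$, and two actions with deterministic costs $\rho^0$ and $\rho^*<\rho^0$, listed in that order. Neither $Q^k$ nor $\rho^k$ ever changes, and every decision is a mistake.

- **Remark 2:** The time scales are not asymptotically separated. For a pair tried with positive frequency, $\beta_k/\alpha_k$ does not tend to zero.

- **Remark 3:** Theorem 1 concerns greedy selection with the step-sizes (5). It makes no claim about the persistently exploring runs considered in [10]. It also does not claim the Bellman equation at abandoned pairs, whose Q-factors are no longer updated.

- **Remark 4:** The constants depend on $c_{\min}$, on the Hoffman constant and on the transition probabilities. Those produced by our proof are very large, and we claim no polynomial bound on them.

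## 7 Regret and Optimality with Probability One

Suppose that the horizon $n$ is known and the step-sizes may be tuned to the problem. Take $a=a_0$ and $m=\lceil2a_0+(a_0^6/\kappa_0)\log n\rceil$. Theorem 1 gives $EB_n\le L_0m+L_0$, and so $\mathrm{Reg}(n)=O(\log n)$ by (2). Both requirements can be removed at an arbitrarily small price in the order.

Let $f$ be nondecreasing, with $1\le f(n)\le\sqrt n$ and $f(n)\to\infty$. Put $n_j=2^{2^j}$ and $f_j=f(n_{j-1})$. For $j=1,2,\ldots$, run the algorithm for $n_j$ epochs with

$$a=f_j^{1/7},\qquad m=m_j=\lceil2^jf_j\rceil.$$

Each run resets the iterates and counters to their initial values. The state of the system is not reset.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $b\in(0,1]$ and $\rho^0<\rho^*$. For the restarted algorithm, $\mathrm{Reg}(n)=O(f(n)\log n)$. With probability one,*

$$B_n=O(f(n)\log n)\qquad\text{and}\qquad\frac{\sum_{k<n}g_k}{\sum_{k<n}t_k}\to\rho^*.$$

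*The implied constants depend on the SMDP, $b$, $f$ and the initial values.*

**Proof:** For large $j$ we have $f_j^{1/7}\ge a_0$. By Theorem 1, run $j$ then makes more than $L_0m_j$ mistakes with conditional probability at most $L_0\exp(-\kappa_02^jf_j^{1/7})$. This is at most $1/n_j$ for large $j$. So the expected number of mistakes in run $j$ is at most $L_0m_j+1$. By the Borel-Cantelli lemma, with probability one only finitely many runs exceed $L_0m_j$.

If epoch $n$ lies in run $J\ge2$, then $n\ge n_{J-1}$. Hence $2^J\le2\log_2n$ and $f_J\le f(n)$, which gives $\sum_{j\le J}m_j\le8f(n)\log_2n$. The bounds on $B_n$ and on the regret follow.

By the strong law for martingales, $\sum_{k<n}(g_k-\rho^*t_k)=\sum_{k<n}c(x_k)+o(n)=o(n)$ and $\sum_{k<n}t_k\ge n\min y-o(n)$. This proves the last claim. *Q.E.D.*

The next result shows that the order $\log(1/\delta)$ in Theorem 1 is optimal, and that the exceptional event cannot be removed.

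**Theorem 3.** *There are two one-state MDPs with the following properties. If a learning rule makes at most $B$ mistakes with probability at least $1-\delta$ in each of them, then $B\ge\log_2((1-\delta)/\delta)$. No rule makes finitely many mistakes with probability one in both.*

**Proof:** In both MDPs, action 1 costs $1/2$. Action 2 has a Bernoulli cost, with mean $2/3$ in the first MDP and $1/3$ in the second. We may take $B$ to be an integer. Let $F_B$ be the event that action 2 is used at most $B$ times. It is determined by the rule's own randomization and the first $B$ outcomes of action 2. Hence $P_2(F_B)\ge2^{-B}P_1(F_B)$.

On $F_B$ the rule makes infinitely many mistakes in the second MDP. Thus $\delta\ge2^{-B}(1-\delta)$, which is the first claim. If the number of mistakes in the first MDP is finite with probability one, then $P_1(F_B)>0$ for some $B$, and so $P_2(F_B)>0$. *Q.E.D.*

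## 8 Conclusions

When Relaxed-SMART is started below the optimal cost with suitable harmonic step-sizes, its average cost estimate supplies all the exploration it needs. In finite weakly communicating SMDPs with light tails, it then converges with high probability, finds the exact optimal cost, and makes a number of mistakes that is independent of the horizon and of optimal order in the confidence level. Three questions remain open here: (i) whether the constants can be made polynomial in the size, diameter and cost gaps of the problem; (ii) whether the factor $f(n)$ can be removed without tuning; and (iii) whether the argument extends to function approximation.

## A Appendix

### A.1 Proof of Lemma 1

Fix $x$, and let $\Sigma_n=\sum_{k<n:\,x_k=x}\xi_k$. For $l\ge0$, put $\lambda=\epsilon2^{-l/4}/(4G)$. The two processes $\exp(\pm\lambda\Sigma_n-G\lambda^2\nu_n(x))$ are nonnegative supermartingales starting at 1.

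Suppose smallness fails at some $n$ with $2^lm\le m+\nu_n(x)<2^{l+1}m$. Then $|\Sigma_n|>\epsilon m2^{3l/4}$, so one of the two processes exceeds $\exp(\epsilon^2m2^{l/2}/(8G))$. Apply the maximal inequality, and sum over the two signs, over $l$ and over $x$. *Q.E.D.*

### A.2 Proof of Lemma 7

Expectations here are not conditioned on $\Omega$. Fix integers $n_0,M\ge1$. Let $\sigma$ be the first $k\ge n_0$ at which $\|R^k\|>M$, or $|\rho^k-\rho^*|>Mk^{-b/4}$, or (26) fails. The event in the lemma is covered by the countably many events $\{\sigma=\infty\}$, so it suffices to treat one of them. We restrict all expectations to $\{\sigma>n_0\}$. In this proof, the constants in $O(\cdot)$ may depend on $a,m,\ell,n_0$ and $M$.

Put $s=8/b$ and $\varphi(w)=((\ell-w)^+)^s$, and define

$$z_k=(\ell-R^k(x_k))^+,\qquad\Phi_k=\sum_x\frac{m+\nu_k(x)}a\,\varphi(R^k(x)).$$

Write (8) as $R^{k+1}(x_k)=R^k(x_k)+\alpha_k\psi_k$. For $n_0\le k<\sigma$, each conditional moment of $\psi_k$ is $O(1)$.

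*One step of $\Phi$.* With $w=R^k(x_k)$,

$$\Phi_{k+1}-\Phi_k=\frac{\varphi(w+\alpha_k\psi_k)-\varphi(w)}{\alpha_k}+\frac{\varphi(w+\alpha_k\psi_k)}a.$$

By Taylor's formula, its conditional mean is at most

$$-sz_k^{s-1}E[\psi_k\mid\mathcal F_k]+z_k^s/a+O\big(\alpha_kz_k^{s-2}+\alpha_k^{s-1}\big).$$

The action at epoch $k+1$ is greedy, so $\underline R^k(i_{k+1})\ge\ell-z_{k+1}-\alpha_k|\psi_k|$. When $z_k>0$, it follows that

$$-\psi_k\le-\hat g_k+|\rho^*-\rho^k|t_k+z_{k+1}-z_k+\alpha_k|\psi_k|.$$

Here $E[\hat g_k\mid\mathcal F_k]\ge0$. For $z,z'\ge0$ and $s\ge2$, the integral form of Taylor's remainder gives

$$sz^{s-1}(z'-z)\le(z')^s-z^s-|z'-z|^s.$$

By Young's inequality, the error terms of orders $z_k^{s-1}k^{-b/4}$, $\alpha_kz_k^{s-2}$ and $\alpha_k^{s-1}$ total at most $z_k^s/a+O(k^{-2}+\alpha_k^2)$. Hence, for $n_0\le k<\sigma$,

$$E[\Phi_{k+1}-\Phi_k\mid\mathcal F_k]\le E\big[z_{k+1}^s-z_k^s-|z_{k+1}-z_k|^s\,\big|\,\mathcal F_k\big]+\frac2az_k^s+O(k^{-2}+\alpha_k^2).\tag{27}$$

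The sum $\sum_k\alpha_k^2$ has a deterministic bound.

*Absorbing the term $2z_k^s/a$.* Let $p_{\min}$ be the least positive transition probability. For $n_0\le k<\sigma$, take a shortest path of the kind promised by (26). Its states are distinct. So, as the system follows it, the Q-factors of each state are unchanged until that state is reached. With conditional probability at least $p_{\min}^{|S|}$, the system follows the whole path, and then $z_l=0$ for some $k\le l<k+|S|$.

Put $\bar z_l=\min(z_l,|\ell|+M)$. We have shown that

$$z_k^s\le p_{\min}^{-|S|}|S|^s\,E\Big[\sum_{l=k}^{k+|S|-1}|\bar z_{l+1}-\bar z_l|^s\,\Big|\,\mathcal F_k\Big].$$

Sum over $n_0\le k<\sigma\wedge n$. Each increment is counted at most $|S|$ times. At most $|S|$ distinct increments have $l\ge\sigma\wedge n$, and they are bounded. Therefore

$$E\sum_{k=n_0}^{\sigma\wedge n-1}z_k^s\le L_2\,E\sum_{k=n_0}^{\sigma\wedge n-1}|z_{k+1}-z_k|^s+O(1),\qquad L_2=p_{\min}^{-|S|}|S|^{s+1}.\tag{28}$$

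*Conclusion.* For $n_0\le k<\sigma$ we have $z_{k+1}\le|\ell|+M+\alpha_k|\psi_k|$. Since $E\sum_{n_0\le k<\sigma}(\alpha_k|\psi_k|)^s<\infty$, this gives $Ez_{\sigma\wedge n}^s=O(1)$. For $a\ge2L_2$, summing (27) and using (28) now yields $\sup_nE\Phi_{\sigma\wedge n}<\infty$.

By Fatou's lemma, $\liminf\Phi_n<\infty$ almost surely on $\{\sigma=\infty\}$. For $x\in X_\infty$, the weight $(m+\nu_n(x))/a$ tends to infinity. So along a subsequence, $\varphi(R^n(x))\to0$ for all $x\in X_\infty$ simultaneously. *Q.E.D.*
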